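# A Sharp Threshold for Learnability Structure Recovery in Federated Mutual Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated mutual transfer learning must find out which of $M$ clients share a parameter, using local estimates whose covariances differ from client to client. The existing guarantee, due to Xu et al. (2024), assumes that the realized distances between clients already admit a good clustering threshold. We determine how much population separation is needed. Let $s$ be the smallest standardized distance between clients in different subgroups, and let the heterogeneous dimension be $q=o(\log M)$. For **every** family of covariance matrices, the minimax threshold for perfect recovery is $s^2=8\log M$. A tuning-free polynomial-time procedure, *local threshold correction*, attains it for any number of subgroups of any sizes. Its guarantee is nonasymptotic and covers inexact local updates and concept drift. In contrast, the previous method can fail whenever $s^2=c\log M$ with $c<6+4\sqrt2\approx11.66$, even with an oracle threshold. So can maximum likelihood with the true number of subgroups. We also show that the range $q=o(\log M)$ cannot be enlarged.

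## 1. Introduction

In mutual transfer learning (Cheng et al., 2020; Xu et al., 2022), each data domain both lends and borrows information. Domain $i$ follows the linear mixed-effects model

$$y_i=X_i\beta+Z_i(\alpha_{k_i}+u_i)+\varepsilon_i. \tag{1}$$

Here $\beta\in\mathbb R^p$ is common to all domains, $\alpha_k\in\mathbb R^q$ is common to the subgroup $\mathcal S_k=\{i:k_i=k\}$, and $u_i$ is a random effect. The unknown partition $\mathcal S^*=\{\mathcal S_1,\dots,\mathcal S_K\}$ is the *learnability structure*.

Xu et al. (2024) studied the federated version, in which a server sees only parameter updates and $\mathcal S^*$ changes over time. Their method, AdaGrP, clusters the clients at a single data-driven threshold. Their Theorem 4.5 asserts perfect recovery in every round, under assumptions on the realized distances and on an oracle threshold. Two obstacles stand between that statement and an optimal guarantee.

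**(1) Unrestricted Subgroups:** One drifting client can create a subgroup of size one. We therefore cannot assume that subgroups are few, balanced, or large enough for their centers to be estimated well.

**(2) Covariance Heterogeneity:** Clients with different designs are imprecise in different directions. Even for $q=3$, order $M^2$ pairs of subgroups can be close to the minimal separation, while only order $M$ pairs of clients belong together.

With one threshold for all pairs, a union bound over true pairs costs $\sqrt{2\log M}$ and one over false pairs costs $2\sqrt{\log M}$. This gives $s^2=(6+4\sqrt2)\log M$. We show that the second cost can be reduced to the first by giving each pair its own threshold. Our contributions are the following.

- **Optimal recovery:** With probability $1-\delta$, our procedure is exact once $s\ge\sqrt{8L}+O(\sqrt{q+\log L})$, where $L=\log(M/\delta)$. No assumption is made on $K$, the subgroup sizes, or the scales and condition numbers of the covariances (Theorem 4.1).
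- **Federated guarantee:** Recovery holds simultaneously over all rounds and time steps, under a stopping rule that each client can check (Theorem 4.4).
- **Matching lower bounds:** The constant $8$ is necessary for every covariance family (Theorem 4.6). It is insufficient once $q$ is proportional to $\log M$ (Proposition 4.9).
- **Strict improvement:** Neither a common threshold nor maximum likelihood reaches this constant (Proposition 4.8).

**Notations:** For positive definite $A$, write $\|x\|_A=(x^\top A^{-1}x)^{1/2}$. Given covariances $\Sigma_i$, abbreviate $\|\cdot\|_i=\|\cdot\|_{\Sigma_i}$ and $\|\cdot\|_{ij}=\|\cdot\|_{\Sigma_i+\Sigma_j}$. The Euclidean norm is $\|\cdot\|$, the indicator is $\mathcal I(\cdot)$, and $\Phi$ is the standard normal distribution function. Throughout, $[M]=\{1,\dots,M\}$, $M\ge2$ and $0<\delta\le1/2$.

## 2. Background

### 2.1. Problem Formulation

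We use the setting of Xu et al. (2024). The vectors $u_i\sim\mathcal N(0,\sigma_u^2I)$ and $\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2I)$ are all independent, and their variances are known. We condition on the designs $G_i=(X_i,Z_i)$, which have full column rank. Put $W_i=(\sigma_\varepsilon^2I+\sigma_u^2Z_iZ_i^\top)^{-1}$ and $H_i=G_i^\top W_iG_i$. The local loss is

$$\ell_i(\beta,\theta)=(y_i-X_i\beta-Z_i\theta)^\top W_i(y_i-X_i\beta-Z_i\theta).$$

Let $(\beta_i^{\mathcal D},\theta_i^{\mathcal D})$ be its minimizer, and let $\Sigma_i$ be the lower right $q\times q$ block of $H_i^{-1}$. With $a_i=\alpha_{k_i}$,

$$\theta_i^{\mathcal D}=a_i+\Sigma_i^{1/2}\xi_i,\qquad \xi_1,\dots,\xi_M\ \text{i.i.d. }\mathcal N(0,I_q). \tag{2}$$

The structure is **$s$-separated** if $\|a_i-a_j\|_{ij}\ge s$ whenever $k_i\ne k_j$. The quantity $\|a_i-a_j\|_{ij}$ is $\|\mu_{ij}\|$ in the notation of Xu et al. (2022; 2024).

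Under concept drift, the designs, parameters and structure $\mathcal S^{(\tau)}$ at time $\tau$ may depend arbitrarily on the past. Given these and the past, the new data follow (1).

### 2.2. Learnability Structure Recovery with a Common Threshold

DiffS (Xu et al., 2022) and AdaGrP use the standardized domain distances $\Delta_{ij}=\|\theta_i-\theta_j\|_{ij}^2$. Their clustering routine $\Psi(\theta;\lambda)$ merges groups at complete-linkage distance at most $\lambda$ until no such groups remain. DiffS fixes $\lambda$, whereas AdaGrP searches for it below a cap $\lambda_{\sup}$.

The hypotheses of the AdaGrP theorem imply that $\|\theta_i^{\mathcal D}-\theta_j^{\mathcal D}\|_{ij}^2<\lambda_{\sup}$ for all pairs within a subgroup. There are at least $(M-K)/2$ disjoint such pairs, and they give independent $\chi_q^2$ variables. The recommended cap is the $0.999$ quantile of $\chi^2_q$. With this cap, the hypotheses hold with probability at most $0.999^{(M-K)/2}$, however large the separation is. Raising the cap removes this defect, but no choice of $\lambda$ makes the method optimal (Proposition 4.8).

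## 3. Methodology

The server receives uploads $\tilde\theta_1,\dots,\tilde\theta_M$ and, as in AdaGrP, knows the $\Sigma_i$. Its only other input is the error level $\delta$, which determines

$$\begin{gathered}L=\log(M/\delta),\qquad m=\lceil36(L+11q+3)\rceil,\qquad L_*=L+11q+3\log m,\\ b=\sqrt q+3,\qquad \rho=\sqrt{2L_*}+b,\qquad D=1.72\rho+b,\qquad \kappa=0.01.\end{gathered} \tag{3}$$

The radius $b$ bounds the error of a typical client, and $\rho$ bounds the error of the worst client. Write $d_{ij}=\|\tilde\theta_i-\tilde\theta_j\|_{ij}$.

### 3.1. Extraction of Large Subgroups

A large subgroup has a core of members with small errors. A majority vote among these members identifies the whole subgroup.

> **Algorithm 1** Large Subgroup Extraction
>
> 1. Set $\mathcal N_j=\{l\in[M]:d_{jl}\le2b\}$ for each $j$, and set $\mathcal V=\mathcal U=[M]$.
> 2. While some $j\in\mathcal V$ has $|\mathcal N_j|\ge m/2$:
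>    - Choose $j\in\mathcal V$ with the largest $|\mathcal N_j|$.
>    - Let $\mathcal C$ consist of $j$ and all $i\in\mathcal V$ such that $\|\tilde\theta_i-\tilde\theta_l\|_{\Sigma_i+(b/\rho)\Sigma_l}\le\rho+b$ for more than half of the $l\in\mathcal N_j$.
>    - Remove $\mathcal C$ from $\mathcal V$. If $|\mathcal C|\ge m$, also output $\mathcal C$ as a subgroup and remove it from $\mathcal U$.
> 3. Pass $\mathcal U$ to Algorithm 2.

### 3.2. Local Threshold Correction

Small subgroups need not have such a core. For distinct $i,j\in\mathcal U$ and any $l\in\mathcal U$, define the center of the pair and its proximity to $l$ by

$$c_{ij}=c_{ji}=\tilde\theta_i+\Sigma_i(\Sigma_i+\Sigma_j)^{-1}(\tilde\theta_j-\tilde\theta_i),\qquad g_{ijl}=\|\tilde\theta_l-c_{ij}\|_{\Sigma_l+\kappa^2\Sigma_i}. \tag{4}$$

A small $g_{ijl}$ means that $l$ could have taken the place of $j$ as the apparent partner of $i$. A pair with many such competitors should face a stricter test. To keep the tests from becoming too strict overall, each competitor's contribution is divided by the number of tight pairs near it.

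> **Algorithm 2** Local Threshold Correction
>
> 1. For $l\in\mathcal U$, let $\operatorname{load}(l)$ be the number of ordered pairs $(i,j)$ of distinct clients in $\mathcal U$ with $d_{ij}\le2b$ and $g_{ijl}\le D+3$.
> 2. For distinct $i,j\in\mathcal U$, compute
> $$v_{ij}=\sum_{l\in\mathcal U\setminus\{i,j\}}\frac{\mathcal I(g_{ijl}\le D)}{1+\operatorname{load}(l)},\qquad w_{ij}=1+v_{ij}+v_{ji}.$$
> 3. Link $i$ and $j$ if $d_{ij}\le\lambda_{ij}:=b+\sqrt{2L_*-2\log w_{ij}}$.
> 4. Output the connected components as subgroups.

Since $1\le w_{ij}\le2M\le e^{L_*}$, the threshold $\lambda_{ij}$ is well defined and at most $\rho$. We write $\widehat{\mathcal S}_\delta(\tilde\theta)$ for the partition produced by the two algorithms together.

### 3.3. Group Personalization with Local Thresholds

The federated protocol is that of AdaGrP with the clustering step replaced. In round $r$ of time step $\tau$, clients run local updates and upload $(\beta_i^r,\theta_i^r)$. The server sets $\mathcal S^r=\widehat{\mathcal S}_{\delta_\tau}(\theta^r)$ for a prescribed level $\delta_\tau$. It then averages the $\beta_i^r$ over all clients and the $\theta_i^r$ within subgroups, and broadcasts the results.

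## 4. Theoretical Analysis

Section 4.1 treats a single data set, Section 4.2 treats the federated protocol, and Section 4.3 establishes optimality. The required separation is

$$s_*=2\rho+4b=\sqrt{8L_*}+6b=\sqrt{8L}+O\big(\sqrt{q+\log L}\big). \tag{5}$$

In particular, $s_*^2=(8+o(1))L$ when $q=o(L)$.

### 4.1. Recovery in the Centralized Setting

Every $s_*$-separated structure satisfies the following condition, which asks less of large subgroups.

**Condition 1** (Population separation). Whenever $k_i\ne k_j$:

- (a) $\|a_i-a_j\|_{ij}\ge s_*/\sqrt2$;
- (b) $\|a_i-a_j\|_{\Sigma_i+(b/\rho)\Sigma_j}\ge s_*$ if $|\mathcal S_{k_j}|\ge m/2$;
- (c) $\|a_i-a_j\|_{ij}\ge s_*$ if $|\mathcal S_{k_i}|<m$ and $|\mathcal S_{k_j}|<m$.

Call the uploads *accurate* if $\|\tilde\theta_i-\theta_i^{\mathcal D}\|_i\le\kappa$ for all $i$.

**Theorem 4.1.** *Let $q$ and the positive definite matrices $\Sigma_1,\dots,\Sigma_M$ be arbitrary. Suppose that the structure is $s_*$-separated, or more generally that Condition 1 holds. Then, with probability at least $1-\delta$,*

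$$\widehat{\mathcal S}_\delta(\tilde\theta)=\mathcal S^*\quad\text{simultaneously for all accurate uploads }\tilde\theta.$$

*Remark 4.2.* The proof is in Appendix A.1. It shows that the weights of true pairs are small enough on average for all true pairs to pass their tests. It also shows that a linked false pair can have been shortened by noise by at most $\sqrt{2L_*+2\log w_{ij}}$. The weight then cancels, because concavity gives

$$\sqrt{2L_*-2\log w}+\sqrt{2L_*+2\log w}\le\sqrt{8L_*}. \tag{6}$$

The same procedure adapts to the classical mixture model. Suppose that $\Sigma_i=\sigma^2I$, $q=o(\log M)$, $\delta=1/\log M$, and all subgroups have at least $m$ members. Condition 1 then reads $\min_{k\ne k'}\|\alpha_k-\alpha_{k'}\|^2\ge(8+o(1))\sigma^2\log M$, that is, $s^2\ge(4+o(1))\log M$. This matches the low-dimensional cutoff for balanced isotropic mixtures (X. Chen & Yang, 2021).

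### 4.2. Recovery in the Federated Setting

Let the eigenvalues of all $H_i$ lie in $[\omega,\Omega]$, with $\omega>0$.

**Lemma 4.3** (Accuracy of local updates). *For all $(\beta,\theta)$,*

$$\|\theta-\theta_i^{\mathcal D}\|_i^2\le\ell_i(\beta,\theta)-\min\ell_i.$$

*Gradient descent with step size $\eta\le1/(2\Omega)$ and initial loss $\ell^0$ makes the right side at most $\kappa^2$ after any $t\ge\log(\ell^0/\kappa^2)/(4\eta\omega)$ steps.*

**Condition 2** (Local stopping rule). Every upload satisfies $\ell_i(\beta_i^r,\theta_i^r)-\min\ell_i\le10^{-4}$.

The excess loss equals $\frac14\nabla\ell_i^\top H_i^{-1}\nabla\ell_i$, so a client can check Condition 2 whichever optimizer it uses.

**Theorem 4.4.** *Fix positive levels $\delta_\tau$ with $\sum_\tau\delta_\tau\le\delta$. Suppose that Condition 1 holds at level $\delta_\tau$ at each time step $\tau$, and that Condition 2 holds. Then*

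$$\mathbb P\big(\mathcal S^r=\mathcal S^{(\tau)}\text{ in every round }r\text{ of every time step }\tau\big)\ge1-\delta.$$

*Remark 4.5.* Both statements are proved in Appendix A.2. For a horizon of $\bar\tau$ steps, take $\delta_\tau=\delta/\bar\tau$. Then

$$s^2\ge(8+o(1))\log(M\bar\tau/\delta)$$

suffices whenever $q=o(\log(M\bar\tau/\delta))$. For an unbounded horizon, take $\delta_\tau=\delta/(\tau(\tau+1))$. The recovery conclusion is that of Theorem 4.5 of Xu et al. (2024). Their assumptions on the realized gap, the oracle threshold and the search interval are replaced by one population condition. The number of local steps no longer depends on an unobservable gap.

### 4.3. Optimality

In this section an estimator is any possibly randomized function of the $\theta_i^{\mathcal D}$ and $\Sigma_i$.

**Theorem 4.6** (Lower bound for every covariance family). *Fix any $s>0$ and any covariances for $\bar\tau\ge1$ time steps. For every estimator, there are $s$-separated structures on which it errs at some time step with probability at least*

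$$1-\big(1-\Phi(-s/2)\big)^{\bar\tau\lfloor M/2\rfloor}.$$

*If $X_i^\top Z_i=0$ for all $i$, this also holds for estimators that see all the raw data.*

*Remark 4.7.* The proof is in Appendix A.3. A worst-case error of at most $\delta$ forces $\Phi(-s/2)\le6\delta/(M\bar\tau)$, and hence $s^2\ge(8-o(1))\log(M\bar\tau/\delta)$. This matches Remark 4.5 jointly in $M$, $\bar\tau$ and $\delta$. In particular, take one time step, $q=o(\log M)$, $s^2=c\log M$, and any sequence of covariance families. **The minimax error probability tends to $0$ if $c>8$ and to $1$ if $c<8$.**

**Proposition 4.8** (Suboptimality of common thresholds and of maximum likelihood). *Let $q=3$ and $s^2=c\log M$, with $0<c<6+4\sqrt2$ fixed. There are covariances and $s$-separated structures for which, with probability tending to one as $M\to\infty$:*

1. *$\Psi(\theta^{\mathcal D};\lambda)\ne\mathcal S^*$ for every $\lambda$;*
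2. *$\mathcal S^*$ does not maximize the profile likelihood of (2) among partitions into $K$ subgroups.*

**Proposition 4.9** (The dimension range is exact). *For each $\gamma>0$ there is $c>8$ with the following property. If $q\ge\gamma\log M$ and $s^2=c\log M$, then the minimax error probability tends to one for every sequence of covariance families.*

*Remark 4.10.* The proofs are in Appendices A.4 and A.5. For $8<c<6+4\sqrt2$, our procedure succeeds with probability tending to one on the instances of Proposition 4.8. On the same instances, DiffS and AdaGrP fail with exact local solutions and any choice of threshold.

## 5. Related Work

**Mutual Transfer and Clustered Federated Learning.** Model (1) follows Cheng et al. (2020), and the standardized distance follows Xu et al. (2022). The closest work is Xu et al. (2024), whose problem and protocol we adopt. IFCA (Ghosh et al., 2020) treats more general losses but takes $K$ as an input. Yu et al. (2024) use the covariances of individual estimates to find groups in panel data. These works do not identify a sharp separation constant.

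**Exact Recovery in Gaussian Models.** Sharp thresholds for a common isotropic covariance were obtained by Ndaoud (2022) for two components and by X. Chen and Yang (2021) for slowly growing $K$. J. Chen and Yang (2026) refine the latter and allow $K\le c\log M$ for a small constant $c$. These results also cover high dimensions, where ours are not sharp. X. Chen and Zhang (2021) allow one covariance per cluster. Qing (2026) allows individual noise scales, under a condition that worsens as their ratio grows.

Pastor et al. (2026) allow one covariance per observation and unknown $K$. They locate the centroids in the limit of large clusters and large distances. For the related problem of matching two point clouds, Collier and Dalalyan (2016) and Minasyan et al. (2023) find the separation rate up to constants. To our knowledge, no earlier result gives a sharp threshold for arbitrary observation-specific covariance matrices.

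**Weighted Multiple Testing.** It is known that data-driven weights are valid when each is independent of its null statistic and their total expectation is bounded (Fithian & Lei, 2022; Ignatiadis et al., 2024). We use this principle for the true pairs. The new ingredients are the weights of Algorithm 2 and the geometric argument that they offset the noise of false pairs. Theorem 4.6 uses the standard product-prior argument from support recovery (see Butucea et al., 2018).

## A. Proof of Theorems

We use Hoeffding's inequality and three other standard facts. For $t\ge0$, we have $\Phi(-t)\le e^{-t^2/2}$. For $\xi\sim\mathcal N(0,I_q)$, we have $\mathbb P(\|\xi\|>\sqrt q+t)\le e^{-t^2/2}$. A ball of radius $R$ in a $q$-dimensional normed space has an $\epsilon$-net with at most $(1+2R/\epsilon)^q$ points.

### A.1. Proof of Theorem 4.1

**Lemma A.1.** *Let $A,B$ be positive definite and $c=y+A(A+B)^{-1}(y'-y)$. For all $x$,*

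$$\|y-x\|_A^2+\|y'-x\|_B^2=\|y-y'\|_{A+B}^2+\|c-x\|_A^2+\|c-x\|_B^2. \tag{7}$$

*Consequently, for every vector $x$,*

$$\|x\|_{A+B}^2=\min_{z+z'=x}\big(\|z\|_A^2+\|z'\|_B^2\big). \tag{8}$$

*Proof.* Both sides of (7) are quadratic in $x$ with the same Hessian. We have $A^{-1}(c-y)=(A+B)^{-1}(y'-y)=B^{-1}(y'-c)$. Hence the left side is minimized at $x=c$, where it equals $\|y-y'\|_{A+B}^2$. This proves (7), and minimizing (7) over $x$ gives (8). ∎

**Objects used in the analysis.** Let $\mathcal U^*$ be the union of the subgroups with fewer than $m$ members. Let $\mathcal P$ be the set of ordered pairs of distinct clients of $\mathcal U^*$ that share a subgroup, so that $|\mathcal P|\le mM$. Call client $i$ *quiet* if $\|\xi_i\|\le\sqrt q+2$.

For each $i$, fix a $\kappa^2\rho$-net $\mathcal X_i$ of $\{x:\|x-a_i\|_i\le2\rho\}$ in the norm $\|\cdot\|_i$, with $|\mathcal X_i|\le40001^q\le e^{11q}$. For $x\in\mathcal X_i$, define the deterministic set

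$$\mathcal B(i,x)=\{l\in\mathcal U^*:\|a_l-x\|_{\Sigma_l+\kappa^2\Sigma_i}\le1.71\rho\}.$$

Let $d^{\mathcal D},c^{\mathcal D},g^{\mathcal D}$ denote $d,c,g$ computed from $\theta^{\mathcal D}$. For $k_i\ne k_j$, put

$$\zeta_{ij}=-\frac{(a_i-a_j)^\top(\Sigma_i+\Sigma_j)^{-1}(\Sigma_i^{1/2}\xi_i-\Sigma_j^{1/2}\xi_j)}{\|a_i-a_j\|_{ij}}\sim\mathcal N(0,1).$$

By the Cauchy–Schwarz inequality,

$$d_{ij}^{\mathcal D}\ge\|a_i-a_j\|_{ij}-\zeta_{ij}. \tag{9}$$

For $l\in\mathcal U^*$, let $h_k(l)\le m^2$ count the pairs $(i,j)\in\mathcal P$ inside $\mathcal S_k$ with $d_{ij}^{\mathcal D}\le b$ and $g_{ijl}^{\mathcal D}\le D+\frac32$. For $(i,j)\in\mathcal P$, define

$$\bar v_{ij}=\sum_{l\in\mathcal U^*\setminus\{i,j\}}\frac{\mathcal I(g_{ijl}^{\mathcal D}\le D+\frac32)}{1+\sum_{k\ne k_i}h_k(l)},\qquad\bar w_{ij}=1+\bar v_{ij}+\bar v_{ji}\le2M.$$

**Lemma A.2.** *With probability at least $1-\delta$, the following all hold.*

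- **(E1)** *$\|\xi_i\|\le\sqrt q+\sqrt{2L_*}$ for every $i$.*
- **(E2)** *In every subgroup and every set $\mathcal B(i,x)$ with at least $m/2$ members, more than two thirds of the members are quiet.*
- **(E3)** *For all $i$, all $x\in\mathcal X_i$ and all $j\in\mathcal B(i,x)$ with $k_j\ne k_i$,*
$$\zeta_{ij}\le\sqrt{2L_*+2\log\frac{|\mathcal B(i,x)|}{2m^2}}.$$
- **(E4)** *$d_{ij}^{\mathcal D}\le\sqrt q+\sqrt{2L_*-2\log\bar w_{ij}}$ for every $(i,j)\in\mathcal P$.*

*Proof.* Note that $m\ge504$ and $e^{-L_*}=\delta/(Me^{11q}m^3)$, so all the radicands are positive. By a union bound, (E1) fails with probability at most $Me^{-L_*}\le\delta/m$.

Clients fail to be quiet independently, each with probability at most $e^{-2}<1/6$. By Hoeffding's inequality, a fixed set of size $n\ge m/2$ violates (E2) with probability at most $e^{-n/18}\le e^{-m/36}$. There are at most $2Me^{11q}$ sets, so (E2) fails with probability at most $2e^{-3}\delta<\delta/10$.

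For fixed $(i,x)$, each inequality in (E3) fails with probability at most $2m^2e^{-L_*}/|\mathcal B(i,x)|$. Summing over $j$, $x$ and $i$ gives at most $2\delta/m$.

For (E4), fix $(i,j)\in\mathcal P$. The vectors $c_{ij}^{\mathcal D}$ and $\theta_i^{\mathcal D}-\theta_j^{\mathcal D}$ are jointly Gaussian, with cross-covariance

$$\Sigma_j(\Sigma_i+\Sigma_j)^{-1}\Sigma_i-\Sigma_i(\Sigma_i+\Sigma_j)^{-1}\Sigma_j=0.$$

Indeed, both terms equal $(\Sigma_i^{-1}+\Sigma_j^{-1})^{-1}$. The pair $(\bar v_{ij},\bar v_{ji})$ is a function of $c_{ij}^{\mathcal D}$ and $(\theta_l^{\mathcal D})_{l\ne i,j}$ alone. It is therefore independent of $d_{ij}^{\mathcal D}$, which is distributed as $\|\xi_1\|$. Conditioning on the weight shows that (E4) fails for this pair with probability at most $e^{-L_*}\mathbb E\bar w_{ij}$.

It remains to bound the total expected weight. Exchanging the order of summation gives

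$$\sum_{(i,j)\in\mathcal P}\mathcal I(d_{ij}^{\mathcal D}\le b)\,\bar v_{ij}\le\sum_{l\in\mathcal U^*}\sum_k\frac{h_k(l)}{1+\sum_{k'\ne k}h_{k'}(l)}\le m^2M.$$

For the last step, fix $l$ and suppose that exactly $n\ge1$ of the integers $h_k(l)$ are positive. Each of the $n$ nonzero terms is then at most $m^2/n$.

Since $\mathbb P(d_{ij}^{\mathcal D}\le b)\ge1/2$, independence yields $\sum_{\mathcal P}\mathbb E\bar v_{ij}\le2m^2M$. Thus $\sum_{\mathcal P}\mathbb E\bar w_{ij}\le5m^2M$, and (E4) fails with probability at most $5\delta/m$. The four failure probabilities sum to less than $\delta$. ∎

*Proof of Theorem 4.1.* Assume (E1)–(E4) and fix any accurate uploads. The rest of the argument is deterministic.

**Step 0: Basic estimates.** By (E1) and accuracy,

$$\|\tilde\theta_i-a_i\|_i\le\rho\ \text{ for all }i,\qquad\|\tilde\theta_i-a_i\|_i\le b\ \text{ for quiet }i. \tag{10}$$

Apply (7) with $x=0$ to the upload errors $\tilde\theta_i-\theta_i^{\mathcal D}$ and $\tilde\theta_j-\theta_j^{\mathcal D}$. This bounds both $|d_{ij}-d_{ij}^{\mathcal D}|$ and $\|c_{ij}-c_{ij}^{\mathcal D}\|_i$ by $\sqrt2\kappa$. Together with (8), it gives

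$$|d_{ij}-d_{ij}^{\mathcal D}|\le1,\qquad|g_{ijl}-g_{ijl}^{\mathcal D}|\le\sqrt{\kappa^2+2}\le\tfrac32. \tag{11}$$

If $k_i\ne k_j$, then Condition 1(a), (8) and (10) give $d_{ij}\ge s_*/\sqrt2-\sqrt2\rho=2\sqrt2\,b$. Hence

$$d_{ij}\le2b\ \Longrightarrow\ k_i=k_j. \tag{12}$$

Also, any two quiet members of one subgroup satisfy $d_{ij}\le\sqrt2\,b\le2b$.

**Step 1: Algorithm 1 outputs exactly the subgroups of size at least $m$.** Suppose inductively that $\mathcal V$ is a union of subgroups. Let $j$ be the chosen client and $\mathcal S\subseteq\mathcal V$ its subgroup. By (12), $\mathcal N_j\subseteq\mathcal S$, so $|\mathcal S|\ge m/2$.

By (E2), more than two thirds of $\mathcal S$ is quiet. The neighborhood of one quiet member contains all the quiet members, so the maximality of $|\mathcal N_j|$ gives $|\mathcal N_j|>2|\mathcal S|/3$. Fewer than $|\mathcal S|/3$ members of $\mathcal S$ are not quiet. Therefore a strict majority of $\mathcal N_j$ is quiet.

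For quiet $l\in\mathcal N_j$ and any $i$, (8) and (10) give

$$\|(\tilde\theta_i-a_i)-(\tilde\theta_l-a_l)\|_{\Sigma_i+(b/\rho)\Sigma_l}\le\sqrt{\rho^2+\rho b}\le\rho+b.$$

So $l$ votes for every $i\in\mathcal S$. For $i\notin\mathcal S$, Condition 1(b) makes the tested distance at least $s_*-(\rho+b)>\rho+b$, so $l$ votes against $i$. Hence $\mathcal C=\mathcal S$, and the induction continues.

The loop cannot stop while $\mathcal V$ contains a subgroup of size at least $m$, because a quiet member of that subgroup has $|\mathcal N_j|>2m/3$. Thus all these subgroups are output, and $\mathcal U=\mathcal U^*$.

**Step 2: Every true pair in $\mathcal U$ is linked.** By (11), $\operatorname{load}(l)\ge\sum_kh_k(l)$, and $g_{ijl}\le D$ implies $g_{ijl}^{\mathcal D}\le D+\frac32$. Hence $w_{ij}\le\bar w_{ij}$ for $(i,j)\in\mathcal P$. By (E4) and (11),

$$d_{ij}\le1+\sqrt q+\sqrt{2L_*-2\log\bar w_{ij}}\le\lambda_{ij}.$$

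**Step 3: Every quiet $l\in\mathcal U$ has $1+\operatorname{load}(l)\le m^2$.** Let $(i,j)$ be counted in $\operatorname{load}(l)$. By (12), $k_i=k_j$. By (7) at $x=c_{ij}$, we have $\|c_{ij}-\tilde\theta_i\|_i\le d_{ij}\le2b$, and so $\|c_{ij}-a_i\|_i\le\rho+2b$.

Since $g_{ijl}\le D+3$, (8) gives a decomposition $\tilde\theta_l-c_{ij}=z+z'$ with $\|z\|_l\le D+3$ and $\|z'\|_i\le\kappa(D+3)$. Write

$$a_l-a_i=\big[z-(\tilde\theta_l-a_l)\big]+\big[z'+(c_{ij}-a_i)\big].$$

Recall that $b\ge4$. The first bracket has $\|\cdot\|_l$-norm at most $D+3+b\le1.72\rho+3b$. The second has $\|\cdot\|_i$-norm at most $\kappa(D+3)+\rho+2b\le1.02\rho+2.1b$. By (8) and the triangle inequality in $\mathbb R^2$,

$$\|a_l-a_i\|_{il}\le\rho\sqrt{1.72^2+1.02^2}+b\sqrt{3^2+2.1^2}<2\rho+4b=s_*,$$

because $1.72^2+1.02^2=3.9988$. Condition 1(c) now forces $k_l=k_i$. Every pair counted in $\operatorname{load}(l)$ therefore lies in the subgroup of $l$, which has fewer than $m$ members.

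**Step 4: No false pair in $\mathcal U$ is linked.** Suppose that $i,j\in\mathcal U$ satisfy $k_i\ne k_j$ and $d_{ij}\le\lambda_{ij}$. By (7),

$$\|\tilde\theta_i-c_{ij}\|_i^2+\|\tilde\theta_j-c_{ij}\|_j^2=d_{ij}^2\le\rho^2.$$

The linking rule is symmetric, so we may assume $\|\tilde\theta_j-c_{ij}\|_j\le\rho/\sqrt2$. By (10),

$$\|c_{ij}-a_i\|_i\le2\rho,\qquad\|c_{ij}-a_j\|_j\le(1+1/\sqrt2)\rho.$$

Choose $x\in\mathcal X_i$ with $\|x-c_{ij}\|_i\le\kappa^2\rho$, so that $\|x-c_{ij}\|_{\kappa^2\Sigma_i}\le\kappa\rho$. Put $\mathcal B=\mathcal B(i,x)$. By (8),

$$\|a_j-x\|_{\Sigma_j+\kappa^2\Sigma_i}^2\le\big((1+1/\sqrt2)^2+\kappa^2\big)\rho^2<(1.71\rho)^2,$$

so $j\in\mathcal B$. We claim that

$$w_{ij}\ge\frac{|\mathcal B|}{2m^2}. \tag{13}$$

This is immediate if $|\mathcal B|<m/2$, since $w_{ij}\ge1$. Otherwise, (E2) shows that more than $2|\mathcal B|/3$ members of $\mathcal B\subseteq\mathcal U$ are quiet. Each such member $l$ satisfies

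$$g_{ijl}\le\|\tilde\theta_l-a_l\|_l+\|a_l-x\|_{\Sigma_l+\kappa^2\Sigma_i}+\|x-c_{ij}\|_{\kappa^2\Sigma_i}\le b+1.71\rho+\kappa\rho=D.$$

By Step 3, each of them other than $i$ and $j$ contributes at least $1/m^2$ to $v_{ij}$. Thus $w_{ij}\ge1+(2|\mathcal B|/3-2)/m^2$, which implies (13).

By (E3) and (13), $\zeta_{ij}\le\sqrt{2L_*+2\log w_{ij}}$. Combining Condition 1(c), (9), (11) and (6), we obtain

$$s_*\le d_{ij}^{\mathcal D}+\zeta_{ij}\le1+b+\sqrt{2L_*-2\log w_{ij}}+\sqrt{2L_*+2\log w_{ij}}\le1+b+\sqrt{8L_*}.$$

This contradicts $s_*=\sqrt{8L_*}+6b$.

By Steps 2 and 4, the components found by Algorithm 2 are exactly the subgroups in $\mathcal U^*$. Together with Step 1, this proves the theorem. ∎

### A.2. Proofs of Lemma 4.3 and Theorem 4.4

*Proof of Lemma 4.3.* Let $e=(\beta-\beta_i^{\mathcal D},\theta-\theta_i^{\mathcal D})$. The excess loss is $e^\top H_ie$. Its minimum over the first block of $e$ is $\|\theta-\theta_i^{\mathcal D}\|_i^2$, because $\Sigma_i^{-1}$ is the corresponding Schur complement of $H_i$.

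A gradient step multiplies $e$ by $I-2\eta H_i$. This matrix commutes with $H_i$ and has eigenvalues in $[0,1-2\eta\omega]$. After $t$ steps, the excess loss is therefore at most $\exp(-4\eta\omega t)\,\ell^0$. ∎

*Proof of Theorem 4.4.* At time $\tau$, condition on the past and on the current designs and parameters. By Condition 2 and Lemma 4.3, the uploads in every round are accurate. The event in Theorem 4.1 covers all accurate uploads at once, so dependence between rounds is harmless. This event fails with probability at most $\delta_\tau$, and a union bound over $\tau$ completes the proof. ∎

### A.3. Proof of Theorem 4.6

At each time step, form $\lfloor M/2\rfloor$ disjoint pairs of clients. Give each pair $\{i,j\}$ a base point $x$, a vector $z$ with $z^\top(\Sigma_i+\Sigma_j)z=s^2$, and an independent fair bit. Set

$$(a_i,a_j)=\begin{cases}(x,\;x)&\text{if the bit is }0,\\(x+\Sigma_iz,\;x-\Sigma_jz)&\text{if the bit is }1.\end{cases} \tag{14}$$

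In the first case the pair is one subgroup. In the second it consists of two singletons with $\|a_i-a_j\|_{ij}=s$. Place the base points, and any leftover client, far enough apart that every resulting structure is $s$-separated.

The two possible laws of $(\theta_i^{\mathcal D},\theta_j^{\mathcal D})$ are Gaussian with a common covariance. Their squared Mahalanobis distance is $z^\top\Sigma_iz+z^\top\Sigma_jz=s^2$, so the Bayes error for one bit is $\Phi(-s/2)$. The posterior factorizes over pairs and time steps. Hence the best probability of guessing all the bits is $(1-\Phi(-s/2))^{\bar\tau\lfloor M/2\rfloor}$. The partitions determine the bits, which proves the bound.

Now suppose $X_i^\top Z_i=0$. Since $W_iZ_i=Z_i(\sigma_\varepsilon^2I+\sigma_u^2Z_i^\top Z_i)^{-1}$, we have $X_i^\top W_iZ_i=0$, and so $\Sigma_i^{-1}=Z_i^\top W_iZ_i$. For fixed $\beta$, the two laws of the raw data $(y_i,y_j)$ are then also at Mahalanobis distance $s$, and the same argument applies. ∎

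### A.4. Proof of Proposition 4.8

Increasing $c$ strengthens the separation, so we may assume $4<c<6+4\sqrt2$. Put $n=\lfloor M/4\rfloor$ and $h=\sqrt2\,s$. Use the following subgroups:

- $n$ singletons of type A, with means $(0,0,hi)$ for $i\in[n]$ and covariance $\operatorname{diag}(1,h^2n^2,1)$;
- $n$ singletons of type B, with means $(h,hj,0)$ for $j\in[n]$ and covariance $\operatorname{diag}(1,1,h^2n^2)$;
- $n$ subgroups of size two and at most three further singletons, all with covariance $I$, each subgroup placed far from all the others.

This structure is $s$-separated. The third coordinate separates two clients of type A, the second separates two of type B, and the first separates type A from type B.

Select the type A client with the largest first noise coordinate and the type B client with the smallest. The maximum of $n$ independent standard normals is $(1+o_P(1))\sqrt{2\log n}$. The first coordinate of the standardized difference of the selected clients is therefore $s-(2+o_P(1))\sqrt{\log M}$. Given the selection, the other two coordinates are normal with unit variance and means of absolute value at most one. So these two singletons are at distance

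$$d^{\mathcal D}=(\sqrt c-2+o_P(1))\sqrt{\log M}.$$

Among the $n$ true pairs, the largest distance is at least $(\sqrt2-o_P(1))\sqrt{\log M}$. We have $\sqrt c-2<\sqrt2$. Hence, with probability tending to one, two singletons are strictly closer than some true pair.

On this event, any $\lambda$ that lets $\Psi$ merge that true pair also prevents it from stopping with both singletons intact. This proves the first claim.

Up to an additive constant, the profile negative log-likelihood of a partition is $\frac12\sum_k\min_x\sum_{i\in\mathcal S_k}\|\theta_i^{\mathcal D}-x\|_i^2$. By (7), a singleton contributes $0$ and a pair contributes $\frac12(d_{ij}^{\mathcal D})^2$. Splitting the true pair and merging the two singletons preserves $K$ and strictly lowers this value. This proves the second claim. ∎

### A.5. Proof of Proposition 4.9

Let $n=\lfloor\gamma\log M\rfloor\le q$ and fix $\mu>0$. Use construction (14), but draw $z$ independently for each pair. Let the first $n$ coordinates of $(\Sigma_i+\Sigma_j)^{1/2}z$ be independent and uniform on $\{-\mu,\mu\}$, and let the others be zero. With distant base points, every resulting structure is $\sqrt n\,\mu$-separated.

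The data of a pair are equivalent to $c_{ij}^{\mathcal D}$ and the standardized difference. The center is independent of the difference, and its law depends on neither the bit nor $z$. Guessing the bit thus amounts to testing $\varphi^{\otimes n}$ against $f_\mu^{\otimes n}$, where $\varphi$ is the standard normal density and $f_\mu=\frac12\varphi(\cdot-\mu)+\frac12\varphi(\cdot+\mu)$. By the theorem of Chernoff (1952), the Bayes error with equal priors is $\exp(-nC(\mu)+o(n))$, where

$$C(\mu)=-\log\min_{0\le t\le1}\int\varphi^{1-t}f_\mu^{\,t}.$$

For $0<t<1$, strict concavity of $y\mapsto y^t$ gives

$$\int\varphi^{1-t}f_\mu^{\,t}>e^{-t(1-t)\mu^2/2}\ge e^{-\mu^2/8}.$$

At $t\in\{0,1\}$ the integral equals one. The integral is jointly continuous in $(t,\mu)$, so $C$ is continuous and $C(\mu)<\mu^2/8$.

In particular, $\gamma C(\mu)<1$ at $\mu^2=8/\gamma$. By continuity we can fix $\mu$ with $\gamma\mu^2>8$ and $\gamma C(\mu)<1$. All the bits are then guessed correctly with probability at most

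$$\big(1-M^{-\gamma C(\mu)+o(1)}\big)^{\lfloor M/2\rfloor}\to0.$$

Any $c\in(8,\gamma\mu^2)$ satisfies $n\mu^2\ge c\log M$ for large $M$, which completes the proof. ∎

## B. Complexity Comparison

The server factors $O(M^2)$ matrices of size $q\times q$ and evaluates $O(M^3)$ quadratic forms. This takes $O(M^2q^3+M^3q^2)$ arithmetic operations per round. AdaGrP evaluates $O(M^2)$ such forms, and the two protocols send the same messages. The nets $\mathcal X_i$ appear only in the proof and are never computed.

## C. Limitation Discussion

- **Finite Samples:** The lower-order terms in (5) are explicit but conservative, and they dominate for moderate $M$. We report no experiments.
- **High Dimension:** Theorem 4.1 holds for all $q$, but we prove sharpness only for $q=o(L)$. The exact threshold for larger $q$ remains open.
- **Noise Model:** As in Xu et al. (2024), the noise is Gaussian with known variance components.
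- **Raw Data:** When $X_i^\top Z_i\ne0$, our lower bound concerns estimators based on the $\theta_i^{\mathcal D}$. Pooling information about $\beta$ can then reduce the covariances themselves.
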